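# The Quality of Greedy Minimum Congestion Spanning Trees on Random Complete Graphs

Claude

*Autonomous unpublished manuscript*

Given a complete graph on $n$ vertices with independent uniform edge weights, an integer $k$, and a penalty for sharing an edge, we ask how far from optimal $k$ greedily chosen spanning trees are. We let $n\to\infty$ first and then $k\to\infty$. For quadratic aggregate costs we prove that the ratio between the greedy cost and the optimal cost is $1+(\delta+o(1))/k^2$, where $\delta>0$. The same formula holds, *with the same constant* $\delta$, for a class of steep penalties that contains all higher powers and the case of edge-disjoint trees. For these penalties the optimum is within a factor $1+o(1/k^2)$ of a lower bound that ignores the structure of the graph. In contrast, for the $k$-dependent piecewise linear penalty tested by Werneck and Setubal, the ratio stays bounded away from 1.

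## 1. INTRODUCTION

This paper is about the greedy solution of a congestion problem with random input. In the *minimum congestion $k$-spanning trees problem* of Werneck and Setubal [2000], each of $k$ users needs a spanning tree of a weighted graph. An edge $e$ that serves $i$ users costs each of them $w_p(e,i)$, and the total cost is to be minimized.

For convex aggregate costs, Werneck and Setubal gave an exact algorithm based on that of Roskind and Tarjan [1985], together with two much faster heuristics. Heuristic A gives each user in turn a minimum spanning tree for the current incremental costs. Heuristic B grows all the trees together, and it finds the same trees when there are no ties. The *quality* of a solution is its cost divided by the optimal cost. In their experiments the quality approached 1 with growing $k$ under the penalty $\Gamma$, defined by $w_p(e,i)=i\,w(e)$. Under a second penalty $\Phi$ it levelled off above 1 on some instances. They asked what happens for other penalties, and whether any guarantee can be proved.

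We study these questions on the complete graph $K_n$ with independent weights $w(e)$ uniform on $(0,1)$. We write the aggregate cost of an edge as
$$i\,w_p(e,i)=(c_1+\dots+c_i)\,w(e),\qquad c_1=1,$$
and we put $\Lambda_k=\sum_{i\le k}1/c_i$. A penalty is *steep* if the sequence $(c_i)$ does not depend on $k$ or $n$ and one of the following holds:

(a) $c_i/i^{\alpha}$ is nondecreasing for some $\alpha>1$, the value $\infty$ being allowed;

(b) $c_i/i$ is nondecreasing and bounded.

The penalty $\Gamma$ has $c_i=2i-1$ and satisfies (b). The penalty $w_p(e,i)=i^\alpha w(e)$ with $\alpha>1$ satisfies (a), because $(1-(1-x)^{\alpha+1})/x$ decreases on $(0,1]$. So does the *disjoint* penalty, in which $c_i=\infty$ for $i\ge2$.

Earlier work on random inputs concerns the disjoint penalty. Frieze [1985] proved that one tree costs $\zeta(3)$ in the limit. Frieze and Johansson [2018] proved that the optimum for $k$ trees is asymptotic to $k^2$. Janson and Sorkin [2022] proved that the $k$-th greedy tree has a limiting cost $\gamma_k$, and that $k^2\le\gamma_1+\dots+\gamma_k\le k^2+k$. This bounds the limiting quality by $1+1/k$. We know of no such analysis when edges may be shared. Greedy tree packing has also been studied on arbitrary graphs, as a way of approximating fractional edge loads [Thorup 2007; Harb et al. 2023; Arkhipov and Kolmogorov 2025].

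Our results are summarized in Table 1. Here $\mathrm{GR}$ is the cost of the heuristic solution and $\mathrm{OPT}$ is the optimum. The lower bound $\mathrm{LB}$, also due to Werneck and Setubal, is the cost of the $k(n-1)$ cheapest uses of edges, with at most $k$ uses per edge. We show (Theorem 4) that a single constant $\delta>0$ governs the heuristics for all steep penalties, when $n\to\infty$ first and then $k\to\infty$. The disjoint case gives $\gamma_k=2k-1+o(1)$, as Janson and Sorkin conjectured. We also show (Theorem 5) that under $\Phi$ the quality does not tend to 1.

Table 1. Results for $K_n$ with uniform weights, as $n\to\infty$ and then $k\to\infty$.

| penalty | quantity | value |
|---|---|---|
| steep | $\mathrm{LB}$ and $\mathrm{OPT}$ | $(k^2+o(1))/\Lambda_k$ |
| steep | $\mathrm{GR}$ | $(k^2+\delta+o(1))/\Lambda_k$ |
| steep | quality | $1+(\delta+o(1))/k^2$ |
| $\Phi$ | quality | at least a constant greater than 1 |

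Sharing destroys the independence on which the disjoint analysis rests. An edge returns again and again at predetermined costs, and under $\Gamma$ only a vanishing fraction of the edges examined are new. We therefore prove statements that hold for all possible pasts at once. First we show that only a bounded number of trees are substantially under construction at any moment. Then we show that these trees forget their past, even a past that depends on the edges still to come.

The first step adapts the comparison with a travelling profile used for discrete shocks [Jennings 1974], and it is related to the majorization argument of Janson and Sorkin. The second borrows the idea of cancelling opposite discrepancies from couplings of particle systems and queues [Liggett 1976; Mountford and Prabhakar 1995].

## 2. THE EXACT SOLUTION

Until Section 4.2 the penalty is steep. We write "whp" for "with probability tending to 1 as $n\to\infty$". In the proofs, $o(1)$ refers to convergence in probability as $n\to\infty$ with the other parameters fixed. The letters $C$ and $c$ denote positive constants that may change from line to line, and they do not depend on $k$ or $n$. We put $h_k=\sum_{i\le k}1/i$.

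We use some standard facts about the random graph $G(n,D/n)$ with $D$ fixed. The expected number of cycles of bounded length is bounded. Any $o(n)$ vertices meet $o(n)$ edges. If $D<1$, the component of a given vertex has bounded expected size, and deleting $o(n)$ edges leaves a forest.

### 2.1 Copies, Prices and Times

Replace each edge $e$ by parallel *copies* $(e,1),(e,2),\dots$. The copy $(e,i)$ has *index* $i$ and *price* $nc_iw(e)$, and it is omitted if $c_i=\infty$. The prices are almost surely distinct. The problem is now to find $k$ disjoint spanning trees made of copies, and the cost of a solution is its total price divided by $n$.

The *$k$-time* of a price $s$ is $s\Lambda_k/2$. For bounded $\tau$, the number of copies of index $i$ and $k$-time at most $\tau$ is $(\tau/(c_i\Lambda_k)+o(1))n$. Hence the copies of index at most $k$ arrive at the rate of $n$ per unit of $k$-time, and
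$$\Lambda_k\,\mathrm{LB}=k^2+o(1). \tag{1}$$

LEMMA 1. *(i) The sequence $c_i/i$ is nondecreasing. Moreover $c_i\Lambda_i\ge ih_i$, and $\Lambda_i/\Lambda_k\ge h_i/h_k$ for $i\le k$.*

*(ii) There is $\beta>0$ such that, if $k\ge2$, $0\le b<i\le k$, $c_i<\infty$ and $\ell=k-b$, then*
$$\frac{c_{i-b}}{c_i}\cdot\frac{\Lambda_\ell}{\Lambda_k}\le\frac{\ell}{k}\Big(1-\beta\,\frac{\log(k/\ell)}{\log k}\Big).$$
*If in addition $\ell\le\sqrt k$, then $c_{i-b}/(c_i\Lambda_k)\le C\ell/(k\log k)$.*

PROOF. Both (a) and (b) make $c_i/i$ nondecreasing. The ratio $\Lambda_i/h_i$ is a weighted average of the first $i$ terms of the nonincreasing sequence $j/c_j$, which gives the rest of (i).

For (ii), note that $(i-b)/i\le\ell/k$. In case (a) we have $c_{i-b}/c_i\le(\ell/k)^\alpha$. This gives the second claim. It also gives the first, because $1-e^{-(\alpha-1)y}$ is concave on $0\le y\le\log k$. In case (b) use $c_{i-b}/c_i\le\ell/k$, together with $h_k/C\le\Lambda_k\le h_k$ and $\Lambda_k-\Lambda_\ell\ge c\log(k/\ell)$. □

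### 2.2 Packing the Cheapest Copies

The lower bound uses about $kn$ copies. We show that $k$ forests can hold nearly all of them.

THEOREM 1. *For every sufficiently large fixed $k$, all but $n/k+o(n)$ of the copies with index at most $k$ and $k$-time at most $k$ can be covered by $k$ forests.*

PROOF. Let $e(S)$ be the number of these copies with both ends in $S$. By the matroid union theorem [Schrijver 2003, Chapter 51], the least number of uncovered copies is the maximum of $\sum_S\big(e(S)-k(|S|-1)\big)$ over all partitions of the vertex set into classes $S$.

Multiplicities are at most $k$, so a class with a positive term contains a cycle of the underlying simple graph. There are only $o(n)$ such classes. By taking their union, it suffices to prove that $e(U)-k|U|\le n/k+o(n)$ for every set $U$. Write $|U|=un$.

Suppose that $k^{-2}\le u\le3/4$, and let $0<\mu\le k$. An edge has multiplicity at least $i$ with probability $2k\pi_i/n$, where $\pi_i=1/(c_i\Lambda_k)$. By Lemma 1(i),
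$$\sum_{i\le k}\pi_i(e^{\mu i/k}-1)\le\frac1{h_k}\sum_{i\le k}\frac{e^{\mu i/k}-1}{i}\le\frac1{h_k}\sum_{m\ge1}\frac{(\mu+\mu/k)^m}{m\cdot m!}\le\frac{6e^\mu}{\mu h_k}.$$
It follows that $\log\mathbb E\,e^{\mu e(U)/k}\le u^2n(\mu+6e^\mu/h_k)$. Take $e^\mu=h_k/u$. There are at most $(e/u)^{un}$ sets of this size, so the expected number of them with $e(U)\ge k|U|$ is at most
$$\exp\big(-un\,[(1-u)\log h_k-u\log(1/u)-7]\big).$$
For large $k$ this is exponentially small in $n$. If $u<k^{-2}$, enlarge $U$ to $\lceil k^{-2}n\rceil$ vertices to obtain $e(U)\le n/k+k$.

If $u>3/4$, let $W$ be the complement of $U$. There are $kn+o(n)$ copies in all. It therefore suffices to show that at least $k|W|$ copies leave $W$ whenever $k^{-2}n\le|W|\le n/4$. Count only copies of index at most $k^{0.9}$. By Lemma 1(i), the expected number that leave $W$ is at least $1.2k|W|$ for large $k$. The Chernoff bound gives a failure probability of at most $\exp(-ck^{0.1}|W|)$, and there are at most $(ek^2)^{|W|}$ sets of each size. □

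## 3. HEURISTICS

Heuristic B scans the copies in order of price. It puts each copy into the first of the forests $F_1,F_2,\dots$ in which it closes no cycle. Let $F_j(s)$ be the $j$-th forest once all copies of price at most $s$ have been scanned. By Theorems 2 and 4 of Werneck and Setubal [2000], the components of $F_{j+1}(s)$ refine those of $F_j(s)$, and the final forest $F_j$ is the tree $T_j$ found in round $j$ of Heuristic A.

Two consequences will be used often. Successive copies of an edge go to later and later forests, so copies of index greater than $j$ do not affect $F_1,\dots,F_j$. Also, a copy of price at most $s$ that joins different components of $F_j(s)$ belongs to one of $F_1,\dots,F_j$.

The price of an edge *in round $j$* is that of its cheapest copy outside $T_1,\dots,T_{j-1}$. Let $G_j(s)$ be the graph of the edges for which this price is at most $s$. Then $F_j(s)$ is a maximal forest of $G_j(s)$. Define
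$$z_j(s)=\frac{|G_j(s)|-|F_j(s)|}{n},\qquad q_j(s)=\frac{n-1-|F_j(s)|}{n},\qquad \Delta_j(s)=\sum_{i\le j}q_i(s),$$
where $|\cdot|$ counts edges. Thus $z_j(s)$ counts the edges passed over in round $j$ at a price of at most $s$.

Since $\mathrm{GR}=\int_0^\infty\Delta_k(s)\,ds$, we have
$$\Lambda_k\,\mathrm{GR}=k^2+2\int_0^\infty g_k(\tau)\,d\tau,\qquad\text{where } g_k(\tau)=\Delta_k(2\tau/\Lambda_k)-(k-\tau)_+ . \tag{2}$$
For $\tau\le k$, up to an error $o(n)$, the quantity $ng_k(\tau)$ counts the copies of index at most $k$ and $k$-time at most $\tau$ that lie outside $F_1,\dots,F_k$.

### 3.1 Three Random Graph Estimates

LEMMA 2. *Let $10^4\le D\le n$. With probability $1-O(n^{-1/2})$, the graph $G(n,D/n)$ has the following property. If $e^{-D/2000}\le q\le1/4$, then every partition of the vertices into at least $qn+1$ classes is crossed by at least $0.7Dqn$ edges.*

PROOF. Some union $U$ of classes has $qn\le|U|\le n/2$. Indeed, if a class has at least $n/4$ vertices, take that class or its complement. Otherwise add classes until there are at least $n/4$ vertices.

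For a fixed set $U$ of such a size, the expected number of leaving edges is at least $\max(D|U|/2,\,0.75Dqn)$. The number falls below $14/15$ of its mean with probability at most $e^{-D|U|/900}$. For $u\ge u_0=\max(1,ne^{-D/2000})$ there are at most $e^{u(1+D/2000)}$ sets of size $u$. The total failure probability is thus at most $\sum_{u\ge u_0}e^{-Du/2000}=O(n^{-1/2})$. □

COROLLARY 1. *For fixed $k$ and $\varepsilon>0$ there is $s^*$ such that whp $\int_{s^*}^\infty\Delta_k(s)\,ds\le\varepsilon$. In particular, whp $T_1,\dots,T_k$ are spanning trees.*

PROOF. Apply Lemma 2 to the copies of index 1 with price in $(D,2D]$, for every power of two $D$ between $\max(10^4,12k)$ and $n/2$. At most $n\Delta_k(D)\le nkq_k(D)$ of them join different components of $F_k(2D)$. Hence $q_k(2D)\le\max(q_k(D)/8,\,e^{-D/2000})$. It follows that $q_k(D)=O_k(D^{-3})$. Since $nq_k$ is an integer, $q_k$ vanishes before $D$ reaches $n/2$. □

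We may therefore restrict attention to bounded prices. Fix the constants
$$L=10^5,\qquad \sigma=e^{-3}L^{-2},\qquad \xi=\sigma/100 .$$
Call an edge *busy* if $nw(e)\le\xi$, and *ordinary* otherwise. Copies inherit these names. The busy edges form a subcritical random graph $Z$.

LEMMA 3. *Suppose that each edge is, independently of the others, busy with probability $\xi/n$, or ordinary and red with probability $2L/n$. Whp, for every forest with $rn\le3n/4$ ordinary edges, at most $\frac56Lrn+o(n)$ red edges have both ends in one component of the forest.*

PROOF. Add $Z$ to the forest. Suppose that a resulting component $S$ has $y$ vertices and contains $m=m(S)$ components of $Z$. We have $\sum_S(m(S)-1)\le rn$, and whp $y\le m-1+\xi n\le0.76n$. It is enough to find at most $\frac56L(m-1)$ red edges in each $S$, with $o(n)$ exceptions in total.

A set of size $y\in[\sigma n,0.76n]$ spans more than $0.8Ly$ red edges with probability at most $e^{-Ly/1000}$. There are at most $(e/\sigma)^y$ such sets, so whp none does. Since $m-1\ge0.99y$ in this range, the required bound follows.

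For $y<\sigma n$, the expected number of $y$-sets that span at least $y-m$ busy edges and $2m$ red edges is at most
$$\Big(\frac{en}{y}\Big)^y\frac{(\xi y^2/2n)^{y-m}}{(y-m)!}\,\frac{(Ly^2/n)^{2m}}{(2m)!}\le e^{5y/2}\xi^{y-m}\Big(\frac{L^2y}{n}\Big)^m\le e^{3-y/2}\,\frac{L^2y}{n}.$$
The sum over $1\le m\le y$ and over $y$ is $O(1/n)$. So for $m\ge2$ there are at most $2m-1\le3(m-1)$ red edges. The case $m=1$ concerns red edges inside a component of $Z$, and their expected total number is bounded. □

LEMMA 4. *There is an absolute constant $\ell_0$ such that $z_\ell(s)=o(1)$ for every fixed $\ell\ge\ell_0$ and $s\le\ell^{2/5}$.*

PROOF. We may take $s=\ell^{2/5}$. Consider a component $S$ of $G_\ell(s)\cup Z$ that has $y$ vertices and contains $m\ge2$ components of $Z$. Each of these components is left by a copy in $F_\ell(s)$, and hence by a copy in every $F_j(s)$ with $j\le\ell$. An ordinary edge has at most $s/\xi$ copies of price at most $s$. So each component is left by at least $\xi s^{3/2}$ edges with $nw(e)\le s$.

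Consequently $S$ has a spanning tree with $y-m$ busy edges and $m-1$ edges with $nw(e)\le s$, and at least $m(\xi s^{3/2}/2-1)$ further such edges meet $S$. Bound the probability of the last event by an exponential moment with parameter $1/s$. The expected number of such sets $S$ is at most
$$n(2e)^y\,\xi^{y-m}s^m\exp\big(2y+m-m\xi\sqrt s/2\big)\le n2^{-y-m}$$
once $s$ is large.

Since $Z$ is subcritical as well, the expected fraction of vertices in components larger than $y$ tends to 0 as $y\to\infty$, uniformly in $n$. Only $o(n)$ vertices lie in components of bounded size that contain a cycle. So the components that contain a cycle have $o(n)$ vertices and $o(n)$ edges in total. □

### 3.2 Ordinary Edges

The *clock* of a price $s$ is
$$\lambda(s)=\tfrac12\sum_i(s/c_i-\xi)_+ .$$
There are $(t+o(1))n$ ordinary copies of clock at most $t$. The function $\lambda$ is convex, with right derivative $\Lambda_{m(s)}/2$, where $m(s)$ is the number of indices with $c_i\le s/\xi$. Note that $m(s)\le 2\lambda(s)/\xi+1$.

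Suppose that an ordinary copy has index $i$, price $s$ and clock $t$. The next copy of its edge has price at least $s+s/i$. By convexity, and by Lemma 1(i) with $s\ge\xi c_i$, the two clocks differ by at least $\max(t/i,\ \xi h_i/2)$. Hence there is a constant $t_0$ such that the following hold for $t\ge t_0$.

—(W1) No ordinary edge has two copies with clocks in $(t-L,t]$. Thus Lemma 3 applies when the red edges are those with such a copy.

—(W2) If $L\le L'\le t^{1/200}$, the ordinary edges with a copy of clock in $(t-L',t]$ contain a graph distributed as $G(n,D/n)$, with $1.96L'\le D\le 2L'$.

For (W2), use only copies of index at most $t^{0.99}$. An edge has at most one of them in the interval. By Lemma 1(i) they account for at least $98\%$ of the growth of $\lambda$ there. We also take $t_0$ so large that $2L(1+\log(t+2))\le t^{1/200}$ for $t\ge t_0$.

Let $nv_j(t)$ be the number of ordinary copies of clock at most $t$ outside $F_1,\dots,F_j$. Let $n\kappa_j$ be the number of ordinary edges of $T_j$, and put $K_j=\kappa_1+\dots+\kappa_j$. Whp $0.99\le\kappa_j\le1$. We will show that $T_j$ is built when the clock is close to $K_j$.

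For $\theta>0$ define
$$\psi(x)=\frac{e^{9\theta x}}{12\theta}\quad(x\le0),\qquad \psi(x)=x+\frac{(1+\theta x)^{-3}}{12\theta}\quad(x\ge0).$$
Its derivative $\varphi$ is increasing. It equals $\frac34e^{9\theta x}$ for $x\le0$ and $1-\frac14(1+\theta x)^{-4}$ for $x\ge0$.

LEMMA 5. *There is a constant $\theta>0$ such that, for fixed $k$ and $t^*$, whp $v_j(t)\le\psi(t-K_j)$ for all integers $0\le j\le k$ and $0\le t\le t^*$.*

PROOF. The argument $t-K_j$ stays in a bounded range, so terms $o(1)$ are absorbed by the strict inequalities below. For $j=0$ we have $v_0(t)=t+o(1)<\psi(t)$.

Next let $t\le t_0$, and let $s_0$ be the price with clock $t_0$. An ordinary edge has at most $s_0/\xi$ copies of price at most $s_0$. By Lemma 4, after a constant number of rounds only $o(n)$ edges per round are passed over at such a price. So there is a constant $j_0$ with $v_j(t)=o(1)$ for $j\ge j_0$. Choose $\theta\le1/(2000L)$ so small that $\psi(-j_0)>t_0+1$. This settles all $t\le t_0$.

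Assume that the conclusions of Lemmas 2 and 3 hold for the finitely many intervals with integer endpoints in (W1) and (W2). Take a counterexample with least $j$, and then least $t$. Put $x=t-K_j$ and $r=v_{j-1}(t)-v_j(t)$. At clock $t$ the forest $F_j$ has $rn$ ordinary edges. By minimality, for every integer $1\le L'\le t$,
$$r<\kappa_j\,\varphi(x+1),\qquad v_j(t)-v_j(t-L')>L'\varphi(x-L'). \tag{3}$$

If $x+1\le0$, then $r<3/4$. Lemma 3 and (3) give $\varphi(x-L)\le\frac56\varphi(x+1)+o(1)$. This is false, because $e^{-9\theta(L+1)}>5/6$.

If $x+1>0$, put $y=\theta(x+1)$ and
$$L'=\lceil L(1+\log(1+y))\rceil. \tag{4}$$
At clock $t$ we have $q_j\ge\kappa_j-r\ge q$, where $q=0.99(1-\varphi(x+1))$. The choice (4) ensures that $e^{-D/2000}\le q\le1/4$ in (W2). By Lemma 2, at least $1.3L'(1-\varphi(x+1))n$ ordinary copies with clocks in $(t-L',t]$ enter $F_1,\dots,F_j$. So (3) gives
$$1-\varphi(x-L')\ge1.3\,(1-\varphi(x+1))-o(1).$$
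However, the derivative of $\log(1-\varphi)$ at a point $x'$ has absolute value at most $27\theta/(1+\theta x'_+)$. On $[x-L',x+1]$ this is at most $54\theta/(1+y)$, and that interval has length at most $3L(1+y)$. Hence $\log(1-\varphi)$ changes by at most $162\theta L<0.1$ there, a contradiction. □

The lemma gives two estimates that no longer distinguish between the two kinds of edges. Whp, for $j\le k$ and bounded $s$, with $x=\lambda(s)-K_j$,
$$z_j(s)\le Ce^{9\theta x}, \tag{5}$$
$$\Delta_j(s)\le C(1+x)^{-2}\quad\text{if }x\ge0. \tag{6}$$

To prove (5), note that $Z$ is a forest up to $o(n)$ edges. So $nz_j(s)$ is at most $o(n)$ plus the number of ordinary edges of $G_j(s)$, and the latter is at most $nv_{j-1}(\lceil\lambda(s)\rceil)$.

To prove (6), we first bound $q_j(s)$. We may suppose that $t=\lambda(s)$ is an integer and that $x$ is large. Take $L'\le x/2$ from (4). The number of ordinary copies that enter $F_1,\dots,F_j$ after clock $t-L'$ is
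$$n\big(v_j(t-L')-(x-L')+o(1)\big)\le Cx^{-3}n.$$
By (W2) and Lemma 2 this forces $q_j(s)\le C(1+x)^{-3}$. Summing the corresponding bounds for $i\le j$, and using $K_j-K_i\ge0.99(j-i)$, gives (6).

### 3.3 The Gap Is Confined to a Bounded Interval

The busy edges still need care. Such an edge may deserve a place in all $k$ trees, and a single round in which it is passed over can never be made up.

THEOREM 2. *For every steep penalty there is $C$ such that, for every sufficiently large fixed $k$ and every fixed $\tau^*$, whp*
$$g_k(\tau)\le C(1+|\tau-k|)^{-2}\qquad(0\le\tau\le\tau^*).$$

PROOF. For large $j$, the clock grows at least half as fast as the $j$-time once the $j$-time exceeds $j/2$. Indeed, the ratio of the two rates is $\Lambda_{m(s)}/\Lambda_j$. In case (a) both terms tend to the same finite limit. In case (b) we have $m(s)\ge cj/\log j$, and Lemma 1(i) applies.

At the price with clock $K_j$ we have $\Delta_j\le C$ by (6). By counting the copies that have arrived, this price has $j$-time at least $j-C_0$ for a constant $C_0$. So (5) gives, for large $j$ and $a\ge C_0$,
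$$z_j(s)\le Ce^{-\theta a}\quad\text{whenever the $j$-time of $s$ is at most }j-a. \tag{7}$$

Fix an integer $a$ with $4C_0\le a<k$. We count the copies $(e,i)$ with $i\le k$ and $k$-time in $(k-a-1,k-a]$ that lie outside $F_1,\dots,F_k$. The edge $e$ is used fewer than $i$ times. Let $\ell=k-b$ be the last of the first $k$ rounds in which it is not used. Then $b<i$, and the price of $e$ in round $\ell$ is at most that of $(e,i-b)$. Thus $e$ is counted by $z_\ell$ at a price whose $\ell$-time is at most
$$(k-a)\,\frac{c_{i-b}}{c_i}\,\frac{\Lambda_\ell}{\Lambda_k}. \tag{8}$$
We apply Lemma 1(ii) in three ranges.

—*Rounds $\ell\le(\log k)^{3/2}$.* The price is at most $C\ell/\log k$. For large $k$, either this is at most $1/2$, or $\ell\ge\ell_0$ and it is at most $\ell^{2/5}$. By subcriticality or by Lemma 4, there are $o(n)$ such edges.

—*Rounds $(\log k)^{3/2}<\ell\le k/2$.* The time (8) is at most $\ell-\frac\beta2(\log k)^{3/2}$. By (7) these rounds account for at most $k^{-4}n$ edges, and so for at most $k^{-3}n$ copies.

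—*Rounds $\ell>k/2$.* The time (8) is at most $\ell-a/4-\beta b/(4\log k)$. Summing (7) over $b$ gives at most $C(\log k)e^{-\theta a/4}n$ edges.

If $a\ge k/2$, the third range also contributes at most $k^{-3}n$ copies. If $a<k/2$, an edge has at most three copies of index at most $k$ in our interval, and we remove the factor $\log k$ as follows.

By Lemma 1(i), the interval contains at most $Cn/\log k$ copies with $k/4<i\le k$. Taking the geometric mean of the two bounds, these indices contribute at most $Ce^{-\theta a/8}n$ copies in the third range. For $i\le k/4$, the time (8) is at most $(k-a)(1-b/i)\le\ell-a-b$. So by (7) these indices contribute at most $Ce^{-\theta a}n$ copies.

In all, the count is at most $C(e^{-\theta a/8}+k^{-3})n$. For $0\le a<4C_0$ the same bound is trivial. Summing over $a$ proves the theorem for $\tau\le k$.

In particular $\Delta_k\le C$ at the price $s=2k/\Lambda_k$. Counting ordinary copies gives $K_k\le\lambda(s)+\Delta_k(s)+o(1)\le\lambda(s)+C$. At $k$-time $k+a$ the clock is therefore at least $K_k+a/2-C$, and (6) proves the theorem for $\tau>k$. □

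### 3.4 The Forests Forget Their Past

Only the components of the forests affect later decisions. A *state* is a sequence $X=(X_j)_{j\in\mathbb Z}$ of partitions of the vertex set in which $X_{j+1}$ refines $X_j$. We require $X_j$ to have one class for all small $j$, and $n$ classes for all large $j$. We call $j$ a *level*.

Let $\ell_X(uv)$ be the highest level at which $u$ and $v$ are *joined*, that is, lie in one class. *Inserting* the pair $uv$ merges their classes at level $\ell_X(uv)+1$, and we say that the pair is *put* at that level. This is one step of Heuristic B.

For a partition $P$, let $\rho(P)$ be $n$ minus the number of classes. Let $\vee$ denote the finest common coarsening, and put
$$d^+(X,Y)=\sum_j\big(\rho(X_j\vee Y_j)-\rho(Y_j)\big),\qquad d(X,Y)=d^+(X,Y)+d^+(Y,X).$$
By submodularity of $\rho$, the function $d$ is a metric. It dominates $\sum_j|\rho(X_j)-\rho(Y_j)|$, and one insertion moves a state by distance 1.

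Now insert the same pair into both $X$ and $Y$. The join gains one unit of rank if $\ell_{X\vee Y}(uv)=\max(\ell_X(uv),\ell_Y(uv))$, and is unchanged otherwise. So $d^+(X,Y)$ and $d^+(Y,X)$ both stay the same, unless
$$\ell_{X\vee Y}(uv)>\max(\ell_X(uv),\ell_Y(uv)), \tag{9}$$
in which case both drop by 1. The *imbalance* $|d^+(X,Y)-d^+(Y,X)|=|\sum_j(\rho(X_j)-\rho(Y_j))|$ never changes.

Take one sequence of independent uniformly random pairs. Let $X^t$ be the result of inserting its first $\lfloor tn\rfloor$ terms into $X$. For a positive integer $A$, we say that $X$ is *$(A,\varepsilon)$-centered up to $B$* if, for all integers $0\le t\le B$,
$$\sum_{j\le t-A}\big(n-1-\rho(X^t_j)\big)\le\varepsilon n\qquad\text{and}\qquad\sum_{j>t+A}\rho(X_j^t)\le\varepsilon n .$$

LEMMA 6. *Given $A$ and $0<\varepsilon<1/4$, there are an integer $B$ and $c>0$ with the following property. For large $n$ and any two states $X,Y$ chosen in advance, with probability at least $1-e^{-cn}$ one of these holds:*

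*(i) $X$ or $Y$ is not $(A,\varepsilon)$-centered up to $B$;*

*(ii) $\min\big(d^+(X^B,Y^B),\,d^+(Y^B,X^B)\big)\le5\varepsilon n$;*

*(iii) $d(X^B,Y^B)\le d(X,Y)-cn$.*

PROOF. Put $M=\lceil16A/\varepsilon\rceil$, $\eta=\varepsilon/(40A^2)$, $t_1=4A+\lceil1/\eta\rceil$ and $B=t_1+2$. We exclude a bounded number of events, each of probability at most $e^{-cn}$ by Azuma's inequality. Outside these events we show that (iii) holds if (i) and (ii) fail. We never condition on (i) or (ii).

*Step 1: finding discrepancies.* Since (ii) fails, $d^+(X^{2A},Y^{2A})>5\varepsilon n$. The levels $j\le A$ contribute at most $\varepsilon n$ to this sum, and so do the levels $j>3A$.

At each remaining level, $X^{2A}_j$ is generated by $X_j$ and the pairs put there, and $\sum_{j>A}\rho(X_j)\le\varepsilon n$. A pair contributes nothing if it is put at least as high in $Y$ as in $X$. So more than $2\varepsilon n$ of the first $2An$ pairs are put at a level at most $3A$ in $X$ and at a lower level in $Y$.

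At most $\varepsilon n$ pairs are put at levels $j\le-A$ in $Y$. Hence more than $\varepsilon n$ pairs are put at some level $j\in(-A,3A)$ of $Y$ while their ends are already joined at level $j$ of $X$.

At any one level, at most $n/M$ merges involve two classes larger than $M$, since each such merge lowers $\sum_S\min(|S|,M)$ by $M$. Such merges account for at most $\varepsilon n/4$ of our pairs. A random pair lies inside a class of $X$ of size less than $\eta n$, at one of these levels, with probability at most $4A\eta$. So we may assume that this happens for at most $\varepsilon n/4$ pairs.

Call a vertex *$j$-advanced* if its current class at level $j$ has at least $\eta n$ vertices in $X$ and at most $M$ vertices in $Y$. We have shown that more than $\varepsilon n/2$ pairs meet an advanced vertex on arrival. While each of the levels has fewer than $\eta n$ advanced vertices, a pair meets one with probability at most $8A\eta$, and $2An\cdot8A\eta=0.4\varepsilon n$. We may therefore assume that there is a first moment, before time $2A$, at which some level $j\in(-A,3A)$ has at least $\eta n$ advanced vertices.

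At that moment, *mark* at least $\eta^2n/M$ of them that lie in a single level-$j$ class of $X$ and in distinct level-$j$ classes $S_v$ of $Y$. Exchanging $X$ and $Y$, we obtain in the same way a level $j'$ and marked vertices $u$, with distinct level-$j'$ classes $S'_u$ of $X$. By symmetry we describe only the case $j\le j'$.

*Step 2: waiting.* After time $4A$, at most $\varepsilon n$ pairs are put at levels up to $3A$ in $X$. As long as level $3A$ has no class larger than $(1-\eta/2)n$, each pair is put at such a level with probability at least $\eta/2$. We may therefore assume that such a class exists at time $t_1$, in both $X$ and $Y$.

Let $R$ be the intersection of these two classes, so that $|R|\ge n/2$. Each of the two classes meets every set of $\eta n$ vertices. So every marked $v$ is now joined to $R$ at level $j$ of $X$, and every marked $u$ is joined to $R$ at level $j'$ of $Y$.

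The marking was done at stopping times, and each set $S_v$ or $S'_u$ has at most $M$ vertices. Each set therefore has probability bounded below of meeting no pair from its marking until $t_1$. We may assume that at least $cn$ sets of each kind are untouched in this sense.

*Step 3: aligning the levels.* Consider the next $n$ pairs. Call an untouched $S'_u$ *ready* if none of them meets it. Call an untouched $S_v$ *ready* if exactly $j'-j$ of them meet it, and each of these joins $v$ to $R$. Both events have probability bounded below, so we may assume that at least $cn$ sets of each kind are ready.

Let $S_v$ be ready. In $X$, each of the $j'-j$ pairs raises the highest level at which $v$ is joined to $R$, as long as that level is below $j'$. So $v$ is now joined to $R$ at level $j'$ of $X$. In $Y$, a set that is a union of classes at level $i$ is still a union of classes at level $i+1$ after any one insertion. So $S_v$ is a union of classes at level $j'$ of $Y$.

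*Step 4: cancelling.* Let $S_v$ and $S'_u$ be ready, and suppose that no further pair has met them. At level $j'$ the vertices $u$ and $v$ are joined neither in $X$ nor in $Y$. They are joined in $X\vee Y$, through $R$. So the pair $uv$ satisfies (9).

One insertion spoils at most two sets of each kind. Hence, for a small constant $c'>0$, each of the next $c'n$ pairs satisfies (9) with conditional probability bounded below. This gives (iii). □

In our application the states depend on the pairs still to come. The exponential probability bound in Lemma 6 lets us allow this.

THEOREM 3. *Given $A$ and $0<\varepsilon<1/16$, there is an integer $B^*$ such that whp the random sequence has the following property. For all states $X,Y$ that have imbalance at most $\varepsilon n$ and are $(A,\varepsilon)$-centered up to $B^*$, we have $d(X^t,Y^t)\le53\varepsilon n$ for every $t\ge B^*$.*

PROOF. Condition on the first $2An$ pairs. We round $X^{2A}$ to a state $\tilde X$. Its levels $j\le A$ have one class, and its levels $j>3A$ have $n$ classes. Each level $j$ in between is generated by those of the first $2An$ pairs that were put at level $j$ or higher.

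At these middle levels, $X^{2A}_j$ lies between $\tilde X_j$ and $\tilde X_j\vee X_j$. So centering gives $d(\tilde X,X^{2A})\le3\varepsilon n$. Define $\tilde Y$ in the same way. Whatever $X$ and $Y$ are, the pair $(\tilde X,\tilde Y)$ belongs to a list of at most $(2A+1)^{4An}$ possibilities, and $d(\tilde X,\tilde Y)\le4An$.

Take $B$ and $c$ from Lemma 6 with $4\varepsilon$ in place of $\varepsilon$. Let $B^*=2A+mB$, and cut the time after $2A$ into $m$ blocks of length $B$. At the start of each block, renumber the levels by subtracting the current time. For a given pair on the list, call a block *exceptional* if none of (i)–(iii) holds in it. At least $m/2$ blocks are exceptional with probability at most $2^me^{-cnm/2}$. For a large constant $m$, whp this happens for no pair on the list. We also require $cm/2>4A$.

The rounded states stay within distance $3\varepsilon n$ of the true ones, so (i) never holds. Alternative (iii) cannot hold $m/2$ times. Hence (ii) holds in some block. The imbalance of the rounded states is at most $7\varepsilon n$, so from then on their distance is at most $47\varepsilon n$. The triangle inequality completes the proof. □

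## 4. SOLUTION QUALITY

### 4.1 Penalty Function $\Gamma$ and Other Steep Penalties

We use one result of Janson and Sorkin [2022, Theorem 1.1]: under the disjoint penalty, for each fixed $j$, the weight of $T_j$ converges in probability to a constant $\gamma_j$.

THEOREM 4. *The limit $\delta=\lim_{k\to\infty}(\gamma_1+\dots+\gamma_k-k^2)$ exists and is positive and finite. For every steep penalty and every $\varepsilon_0>0$ there is $k_0$ such that, for each fixed $k\ge k_0$, whp*
$$|\Lambda_k\mathrm{GR}-k^2-\delta|\le\varepsilon_0,\qquad|\Lambda_k\mathrm{OPT}-k^2|\le\varepsilon_0,\qquad|\Lambda_k\mathrm{LB}-k^2|\le\varepsilon_0 .$$

PROOF. We compare two instances on $n$ vertices. They have steep penalties, possibly different, and large numbers of trees $k$ and $k'$. Primes refer to the second instance.

Choose, in this order, a large integer $A_1$, a small $\varepsilon$, and a large integer $A$. Take $B^*$ from Theorem 3 for $(A,2\varepsilon)$. Finally take $k$ and $k'$ large in terms of all these.

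*States.* In the first instance, scan only the copies of index at most $k$. Put $\tau_0=k-A_1-A-B^*$. Let $X(t)$ be the state whose level $j$ is the component partition of $F_{\tau_0+j}$ at $k$-time $\tau_0+t$. Levels with $\tau_0+j\le0$ have one class. Define $Y(t)$ in the same way from the second instance. By $k$-time $\tau_0$ we have inserted $\tau_0n+o(n)$ copies, so $X(0)$ and $Y(0)$ have imbalance $o(n)$.

We claim that whp $X(t)$ satisfies the two centering inequalities, with parameters $(A,\varepsilon)$, for integers $0\le t\le B^*$. Put $\tau=\tau_0+t$ and $j=\tau\pm A$, and note that $j\le k$. The $j$-time differs from $\tau$ by $\tau(1-\Lambda_j/\Lambda_k)\le k(h_k-h_j)/h_k$, which tends to 0 as $k\to\infty$.

Theorem 2 with $j=\tau-A$ trees now bounds the first sum by $Cn/A^2$. For $j=\tau+A$, the second sum counts the copies scanned so far that lie outside $F_1,\dots,F_j$. By Theorem 2, at most $Cn/A^2$ of them have index at most $j$. The others number $(\tau(1-\Lambda_j/\Lambda_k)+o(1))n$. This proves the claim, and the same holds for $Y(t)$.

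*Coupling.* Consider the copies with $k$-time in $(\tau_0,k+A_1]$. Call a copy *low* if its index is at most $k/\log k$. For large $k$, no edge has two low copies in this interval, because their times would differ by at least $\frac12\log k$. By Lemma 1(i), the fraction of copies that are not low tends to 0 as $k\to\infty$.

Given the times of the low copies, their edges form a uniformly random list of distinct edges. We may generate this list from a sequence of independent uniform pairs by deleting its $o(n)$ repetitions. We use the same sequence for both instances.

Let $X^t$ and $Y^t$ be obtained by inserting this sequence into $X(0)$ and $Y(0)$. Whp, throughout the interval, the two insertion lists that produce $X(t)$ and $X^t$ become equal after at most $\varepsilon n$ deletions in total. Hence $d(X(t),X^t)\le\varepsilon n$, and likewise for $Y$.

So $X(0)$ and $Y(0)$ are $(A,2\varepsilon)$-centered up to $B^*$. They depend on the sequence, but Theorem 3 covers all states at once. It yields $d(X(t),Y(t))\le108\varepsilon n$ from $t=B^*$ to the end of the interval. In particular,
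$$|g_k(k+a)-g'_{k'}(k'+a)|\le108\varepsilon\qquad(|a|\le A_1).$$
By Theorem 2 and Corollary 1, the range $|a|>A_1$ contributes at most $C/A_1$ in absolute value to each integral in (2). Therefore whp
$$\big|(\Lambda_k\mathrm{GR}-k^2)-(\Lambda'_{k'}\mathrm{GR}'-k'^2)\big|\le432\,\varepsilon A_1+C/A_1, \tag{10}$$
and the right side can be made arbitrarily small.

*The constant.* If both penalties are the disjoint one, then $\Lambda_k=\Lambda'_{k'}=1$. In that case (10) shows that $\gamma_1+\dots+\gamma_k-k^2$ is a Cauchy sequence, so $\delta$ exists. If only the second penalty is the disjoint one, (10) gives the assertion about $\mathrm{GR}$.

To see that $\delta>0$, take the disjoint penalty. By Theorem 2 with $k-1$ trees, there is a constant $a$ such that whp $F_k$ has at most $n/2$ edges at $k$-time $k-a$. It then has at least $n/4$ components with at most four vertices.

The weights of the edges not yet seen are conditionally independent and uniform. So each of these components meets no new edge until time $k+1$ with probability at least $e^{-8(a+1)}-o(1)$. By Chebyshev's inequality, whp $g_k\ge c$ on $[k,k+1]$, with $c$ independent of $k$. Now (2) gives $\delta>0$.

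*The optimum.* The sets of copies that can be covered by $k$ forests form a matroid, and an optimal solution is a minimum weight base. Hence $\mathrm{OPT}$ satisfies (2) with a function $g_k^*$ in place of $g_k$. This function is defined from the largest coverable set of copies of $k$-time at most $\tau$.

Clearly $g^*_k\le g_k$. Both the rank and the nullity of the set of arrived copies of index at most $k$ increase with $\tau$. So Theorem 1 gives $g_k^*\le1/k+o(1)$ everywhere. By Theorem 2 and Corollary 1, whp $\int g_k^*\le Ck^{-1/2}$. Together with $\mathrm{LB}\le\mathrm{OPT}$ and (1), this completes the proof. □

For $\Gamma$ we have $\Lambda_k=1+\frac13+\dots+\frac1{2k-1}$. Both costs are then asymptotic to $2k^2/\log k$, and their difference is asymptotic to $2\delta/\log k$.

Taking differences in the definition of $\delta$ gives Conjecture 1.6 of Janson and Sorkin [2022].

COROLLARY 2. *As $k\to\infty$, $\gamma_k-(2k-1)\to0$.*

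### 4.2 Penalty Function $\Phi$

Under $\Phi$ we have $w_p(e,i)=a((i-1)/k)\,w(e)$, where $a$ interpolates linearly between the points $(0,1)$, $(1/3,3)$, $(2/3,10)$, $(9/10,70)$ and $(1,500)$. The incremental factors $c_i$ increase and lie in $[1,4800]$. For $i-1\le k/3$ they equal $1+12(i-1)/k$.

THEOREM 5. *There is $\eta_0>0$ such that whp, for every $k\ge30$, the quality of the heuristic solution under $\Phi$ is at least $1+\eta_0$.*

PROOF. Call $nw(e)$ the *length* of $e$, and put $D=10^4$. Whp the edges of length at most 2 form a graph with a giant component $R$ and with linearly many isolated vertices. A *gadget* consists of two of these isolated vertices, $u$ and $v$, with the following incident edges:

—the edge $f_1=uv$ and one edge $f_2$ from $v$ to $R$, both of length in $[D,1.01D]$;

—ten edges from $u$ to $R$, of length in $[1.5D,1.6D]$;

—no other edge of length at most $10^4D$.

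Condition on the edges of length at most 2. A given pair of isolated vertices is a gadget with probability $\Theta(1/n)$. By Chebyshev's inequality there are whp at least $cn$ gadgets, and they are pairwise disjoint.

In every round, $R$ is connected at a price of at most $9600<D$. The twelve edges of a gadget are scanned after that, and before all other edges at $u$ and $v$. So each tree contains exactly two of them. At least one is $f_1$ or $f_2$, and at most one goes from $u$ to $R$.

It follows that some $f\in\{f_1,f_2\}$ is used at least $k/2$ times, and some edge $f'$ from $u$ to $R$ is used at most $k/10$ times. In the first $\lfloor k/30\rfloor$ rounds the prices of $f_1$ and $f_2$ are at most $1.4\cdot1.01D<1.5D$, so both are chosen.

Replace $f$ by $f'$ in these first trees, in all gadgets at once. The trees remain spanning trees. Each replacement removes a copy of price at least $4.5D$ and adds one of price at most $2.6\cdot1.6D=4.16D$. The cost therefore drops by at least $ck$.

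On the other hand, $k$ copies of the minimum spanning tree show that $\mathrm{OPT}\le500k(\zeta(3)+o(1))$ [Frieze 1985]. Dividing the two bounds proves the theorem. □

## 5. FINAL REMARKS

On large random complete graphs, a steep penalty affects the costs only through the scale factor $\Lambda_k$, to the precision of Theorem 4. The relative loss of the heuristics is asymptotically $\delta/k^2$. The simple lower bound is accurate enough to certify this loss without running the exact algorithm.

These are asymptotic statements. The thresholds for $k$ that come from the proofs are very large, the constant $\eta_0$ is very small, and in Theorem 4 the number of vertices grows first. The theorems agree with the contrast between $\Gamma$ and $\Phi$ seen in the experiments, but they do not predict the measured values.

Several questions remain. What is the numerical value of $\delta$? Does the same law hold when $k$ grows with $n$? What replaces it for the penalties $i^\alpha w(e)$ with $0<\alpha<1$, where edges used by a constant fraction of the trees no longer carry a negligible share of the load? It would also be interesting to find the corresponding rates on grids, where short cycles cannot be ignored.
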